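\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newcommand{\qed}{\hphantom{.}\hfill $\Box$\medbreak}
\newcommand{\pf}{\noindent{\bf Proof}\ \ }

\def\A{\mathcal{A}} \def\B{\mathcal{B}} \def\C{\mathcal{C}}
\def\E{\mathcal{E}} \def\I{\mathcal{I}} \def\M{\mathcal{M}}
\def\T{\mathcal{T}} \def\X{\mathcal{X}} \def\Y{\mathcal{Y}}
\def\RR{\mathbb{R}} \def\CC{\mathbb{C}} \def\DD{\mathbb{D}}
\def\x{{\bf x}} \def\y{{\bf y}} \def\z{{\bf z}} \def\0{{\bf 0}}
\def\uu{{\bf u}} \def\vv{{\bf v}} \def\ww{{\bf w}} \def\ee{{\bf e}}
\DeclareMathOperator{\tr}{tr}
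\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\GR}{GR}
\DeclareMathOperator{\TriRank}{TriRank}
\DeclareMathOperator{\CPRank}{CPRank}
\def\etri{e_{\rm tri}} \def\ecp{e_{\rm cp}}

\title{\bf An Eckart--Young Theorem for Low Triple Rank Approximation
of Orthogonally Decomposable Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The triple decomposition of Qi, Chen, Bakshi and Zhang approximates a third
order tensor at least as well as the CP decomposition of the same rank. In this
paper, we determine how far this comparison can be improved. For an orthogonally
decomposable tensor with weights $\sigma_1\ge\cdots\ge\sigma_R$, we show that
the infimum of the squared Frobenius error over all tensors of triple rank at
most $r$ is exactly $\sum_{i>\lceil 3r^2/4\rceil}\sigma_i^2$. The upper bound
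comes from a construction of Strassen. The lower bound is new. It gives the
exact value of a distance that was known to be positive by the work of Kopparty,
Moshkovitz and Zuiddam. We deduce it from an Eckart--Young theorem for geometric
rank, valid for orthogonally decomposable tensors of every order. The main tool
is a sharp inequality for Hermitian forms on the intersection of an algebraic
cone with the polydisc. If $r\ge2$ and the weights have a gap at the truncation
point, then the infimum is not attained, and the errors of the modified
alternating least squares method approach it at best at a polynomial rate.
\end{abstract}

\section{Introduction}

A tensor decomposition is usually fitted to data that it cannot represent
exactly. Its quality is then measured by the least error that it achieves with a
given rank. For matrices, this error is given by the Eckart--Young theorem
\cite{EY36}. For tensors, it is rarely known. An algorithm provides an upper
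bound, and lower bounds are usually obtained by unfolding the tensor to a
matrix.

Qi, Chen, Bakshi and Zhang \cite{QCBZ21} introduced the triple decomposition
$\Y=\A\B\C$ of a tensor $\Y\in\RR^{n_1\times n_2\times n_3}$, given by
\begin{equation}\label{triple}
y_{ijt}=\sum_{p,q,s=1}^r a_{iqs}b_{pjs}c_{pqt}.
\end{equation}
The least possible $r$ is the triple rank of $\Y$. They proved that it never
exceeds the CP rank \cite[Theorem 3.3]{QCBZ21}, and inferred that data which are
fitted well by a CP decomposition are also fitted well by a triple
decomposition. To make this quantitative, write
\[
\etri(\X,r)=\inf_{\TriRank(\Y)\le r}\|\X-\Y\|,\qquad
\ecp(\X,K)=\inf_{\CPRank(\Y)\le K}\|\X-\Y\|,
\]
with the Frobenius norm. Their theorem gives $\etri(\X,r)\le\ecp(\X,r)$.
However, (\ref{triple}) stores as many numbers as a CP decomposition with $r^2$
terms. How many CP terms is it really worth?

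Some information comes from algebraic complexity theory, since (\ref{triple})
says that $\Y$ is a restriction of the $r\times r$ matrix multiplication tensor.
Put
\[
g(r)=\lceil 3r^2/4\rceil,
\]
and let $\I_R$ be the $R\times R\times R$ diagonal tensor with ones on the
diagonal. Strassen \cite{St87} showed that $\I_{g(r)}$ is a limit of tensors of
triple rank at most $r$. It follows that
\begin{equation}\label{upper}
\etri(\X,r)\le\ecp(\X,g(r))\qquad\text{for every }\X.
\end{equation}
Kopparty, Moshkovitz and Zuiddam \cite{KMZ23} introduced the geometric rank and
used it to show that $\I_{g(r)+1}$ is not such a limit. Their argument rests on
semicontinuity and does not estimate the distance. It leaves open, for instance,
whether $\I_{r^2}$ can be approximated with triple rank $r$ up to a relative
error that tends to zero as $r$ grows. Unfoldings do not exclude this, since the
unfoldings of (\ref{triple}) may have rank $r^2$. Neither does the slice rank,
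which equals $r^2$ for the matrix multiplication tensor \cite{BCC17}.

In this paper, we show that (\ref{upper}) is an equality for every orthogonally
decomposable tensor. If $\X=\sum_{i=1}^R\sigma_i\,\uu_i\otimes\vv_i\otimes\ww_i$,
with three orthonormal families and $\sigma_1\ge\cdots\ge\sigma_R\ge0$, then
\begin{equation}\label{main}
\etri(\X,r)^2=\sum_{i>g(r)}\sigma_i^2 .
\end{equation}
Thus the relative error for $\I_{r^2}$ is exactly $1/2$ for every even $r$. On
orthogonally decomposable data, a triple decomposition needs about $4/3$ times
as many parameters as a CP decomposition of the same accuracy. We know of no
earlier explicit lower bound for $\etri(\X,r)^2$ that improves on the unfolding
bound $\sum_{i>r^2}\sigma_i^2$.

The lower bound in (\ref{main}) is a case of a more general theorem. For an
orthogonally decomposable tensor of any order, the sum of the first $g$ terms is
a nearest tensor of geometric rank at most $g$. In particular, every nonzero
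complex $n\times\cdots\times n$ tensor satisfies
\begin{equation}\label{trace}
\GR(\Y)\ \ge\ \frac{\bigl(\sum_i|y_{i\cdots i}|\bigr)^2}{\|\Y\|^2},
\end{equation}
where $\GR$ denotes the geometric rank. For matrices, this is the classical rank
bound for perturbations of the identity; see \cite{Al09}. Optimality of
truncation was known for CP approximation of orthogonally decomposable tensors;
see \cite{VNVM14}. It is also known for ranks defined by a singular value
decomposition over an algebra; see \cite{HK26}. Both cases reduce to the matrix
theorem for fixed matrices built from the tensor. Our proof instead searches an
algebraic variety for a suitable linear combination of slices. The inequality
that provides this combination is an analogue, for complex algebraic cones, of a
theorem of Ball and Prodromou \cite{BP09} on linear sections of the cube.

The paper is organized as follows. Section 2 reviews the ranks that we use, and
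Strassen's construction. The inequality on cones is proved in Section 3, and the
theorem on geometric rank in Section 4. In Section 5, we prove (\ref{main}), a
version up to condition numbers for linearly independent factors, and an exact
formula for certain orthogonal block terms. In Section 6, we show that the
infimum in (\ref{main}) is not attained if $r\ge2$ and
$\sigma_{g(r)}>\sigma_{g(r)+1}$, and we draw a consequence for the algorithm of
\cite{QCBZ21}. Section 7 contains some final remarks.

\section{Triple Rank, Geometric Rank and Strassen's Construction}

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or
Frobenius norm, $\|\cdot\|_2$ the spectral norm of a matrix, and $^*$ the
conjugate transpose. A tensor $\Y\in\CC^{n_1\times\cdots\times n_N}$ is
identified with the multilinear form $\Y(\x_1,\dots,\x_N)$. Its horizontal
slices $\Y_1,\dots,\Y_{n_1}$ are obtained by fixing the first index, and
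$\Y(\x)=\sum_ix_i\Y_i$. The product of $\Y$ with a matrix $P$ along mode $j$ is
$\Y\times_jP$.

\begin{definition}[\cite{QCBZ21}]
A tensor $\Y=\A\B\C$ of the form (\ref{triple}) is called a triple product of
size $r$. The triple rank $\TriRank(\Y)$ of a real tensor $\Y$ is the least $r$
for which $\Y$ is a triple product of size $r$ with real factors.
\end{definition}

The quantities $\etri$ and $\ecp$ refer to real tensors and real factors. Our
lower bounds on $\etri$ will hold for complex factors as well. Define
$r\times r$ matrices by
\[
A(\x)_{qs}=\sum_ix_ia_{iqs},\qquad B(\y)_{sp}=\sum_jy_jb_{pjs},\qquad
C(\z)_{pq}=\sum_tz_tc_{pqt}.
\]
Then (\ref{triple}) reads
\begin{equation}\label{traceform}
\Y(\x,\y,\z)=\tr\bigl(A(\x)B(\y)C(\z)\bigr).
\end{equation}
Hence mode products of a triple product of size $r$ are again triple products of
size $r$. The map $B\mapsto A(\x)B$ on $r\times r$ matrices has rank
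$r\cdot\rank A(\x)$, so
\begin{equation}\label{slicerank}
\rank\Y(\x)\le r\cdot\rank A(\x).
\end{equation}

\begin{definition}
A tensor of order $N\ge2$ is orthogonally decomposable if
\begin{equation}\label{odeco}
\X=\sum_{i=1}^R\sigma_i\,\uu_i^{(1)}\otimes\cdots\otimes\uu_i^{(N)},\qquad
\sigma_1\ge\cdots\ge\sigma_R\ge0,
\end{equation}
where $\uu_1^{(j)},\dots,\uu_R^{(j)}$ are orthonormal for each $j$. It is real
orthogonally decomposable if these vectors are real. We call the $\sigma_i$ the
weights, put $\sigma_i=0$ for $i>R$, and write $\X_{\le g}$ for the sum of the
terms with $i\le g$.
\end{definition}

By a \emph{cone} we mean a nonempty algebraic subset of $\CC^n$ that is closed
under multiplication by complex scalars. Every cone contains $\0$, and its
irreducible components are cones. We use two standard facts on dimension
\cite[Chapter I, Section 6]{Sh94}.

\begin{itemize}
\item[(D1)] If $Z\subseteq\CC^n$ is an irreducible variety, then every
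irreducible component of its intersection with the zero set of $s$ polynomials
has dimension at least $\dim Z-s$.
\item[(D2)] If a polynomial map sends an irreducible variety $V$ onto a variety
$Z$, then every fiber has dimension at least $\dim V-\dim Z$.
\end{itemize}

By (D1), cutting a cone with a subspace of codimension $s$ lowers its dimension
by at most $s$. Applying this to the range of a linear map $P$, we get
\begin{equation}\label{preimage}
\codim P^{-1}(Z)\le\codim Z\qquad\text{for every cone }Z.
\end{equation}
We also recall that the $r\times r$ matrices of rank at most $\rho$ form an
irreducible cone of codimension $(r-\rho)^2$.

\begin{definition}[\cite{KMZ23}]
The geometric rank $\GR(\Y)$ of $\Y\in\CC^{n_1\times\cdots\times n_N}$, where
$N\ge2$, is the codimension of the cone
\[
V(\Y)=\{(\x_1,\dots,\x_{N-1}):\ \Y(\x_1,\dots,\x_{N-1},\cdot)=0\}
\subseteq\CC^{n_1}\times\cdots\times\CC^{n_{N-1}}.
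\]
\end{definition}

For $N=2$ this is the matrix rank. The next lemma is essentially contained in
\cite{KMZ23}. We prove it in the form that we need.

\begin{lemma}\label{gr}
Let $\Y$ be a complex tensor of order $N\ge2$.
\begin{itemize}
\item[(a)] Mode products do not increase $\GR(\Y)$.
\item[(b)] If $N\ge3$, then there is a cone $Z\subseteq\CC^{n_1}$ such that
$\GR(\Y(\x))\le\GR(\Y)-\codim Z$ for all $\x\in Z$.
\item[(c)] If $\Y$ is a triple product of size $r$, then $\GR(\Y)\le g(r)$.
\end{itemize}
\end{lemma}
\pf (a) If $\Y'(\x_1,\dots,\x_N)=\Y(P_1\x_1,\dots,P_N\x_N)$, then $V(\Y')$
contains the preimage of $V(\Y)$ under $(P_1,\dots,P_{N-1})$. Now use
(\ref{preimage}).

(b) Let $V$ be an irreducible component of $V(\Y)$ of the largest dimension. The
group that rescales the $N-1$ arguments separately is connected and preserves
$V(\Y)$, so it preserves $V$. Since $V$ is closed, its projection to $\CC^{n_1}$
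equals $Z=\{\x:(\x,\0,\dots,\0)\in V\}$, which is a cone. The fiber over
$\x\in Z$ lies in $V(\Y(\x))$. By (D2),
\[
\GR(\Y(\x))\le n_2+\cdots+n_{N-1}-\dim V+\dim Z=\GR(\Y)-\codim Z.
\]

(c) Let $\rho=\lfloor r/2\rfloor$. For each $r\times r$ matrix $A$ of rank
$\rho$, the equation $AB=0$ imposes $r\rho$ linear conditions on $B$. Hence the
cone $\{(A,B):AB=0\}$ has codimension at most
\begin{equation}\label{count}
(r-\rho)^2+r\rho=r^2-\lfloor r^2/4\rfloor=g(r).
\end{equation}
By (\ref{traceform}), $V(\Y)$ contains the preimage of this cone under
$(\x,\y)\mapsto(A(\x),B(\y))$. Now use (\ref{preimage}). \qed

Next we recall Strassen's construction \cite{St87}, in a form that also covers
block terms. For a divisor $L$ of $r$, put
\[
g(r,L)=rm-\lfloor m^2/4\rfloor,\qquad\text{where }m=r/L.
\]
Then $g(r,1)=g(r)$.

\begin{proposition}\label{strassen}
Let $L$ divide $r$. Every real tensor of the form
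\[
\X=\sum_{\nu=1}^{g(r,L)}\sum_{l=1}^L\uu_\nu\otimes\vv_{\nu l}\otimes\ww_{\nu l},
\]
with real vectors, is a limit of tensors of triple rank at most $r$. In
particular, (\ref{upper}) holds.
\end{proposition}
\pf Let $\mu=r+1+\lceil m/2\rceil$. We count the triples
$(p,q,s)\in[m]\times[r]\times[r]$ with $p+q+s=\mu$. A pair $(p,q)$ fails to
extend to such a triple exactly when $p+q\le\lceil m/2\rceil$ or $p+q\ge\mu$.
The number of these pairs is
\[
\binom{\lceil m/2\rceil}{2}+\binom{\lfloor m/2\rfloor+1}{2}=\lfloor m^2/4\rfloor.
\]
So there are $g(r,L)$ triples, which we list as $(p_\nu,q_\nu,s_\nu)$. Any two
coordinates of such a triple determine $\nu$.

Let the summation index $p$ of (\ref{triple}) run over $[m]\times[L]$, a set of
size $r$. For $\epsilon>0$, each $(p,q,s)=(p_\nu,q_\nu,s_\nu)$ and each
$l\in[L]$, set
\[
a_{iqs}=\epsilon^{(q+s-\mu)^2}(\uu_\nu)_i,\quad
b_{(p,l)js}=\epsilon^{p^2+2p(s-\mu)}(\vv_{\nu l})_j,\quad
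c_{(p,l)qt}=\epsilon^{2pq}(\ww_{\nu l})_t.
\]
Set all other entries to zero. For arbitrary $p,q,s$, the three exponents add up
to $(p+q+s-\mu)^2$. The terms of $\A\B\C$ with $p+q+s=\mu$ add up to $\X$, and
the other terms tend to zero with $\epsilon$. The case $L=1$ gives
(\ref{upper}). \qed

\section{Hermitian Forms on Cones in the Polydisc}

Let $\DD^n=\{\x\in\CC^n:|x_i|\le1\text{ for all }i\}$. A vertex of a
$d$-dimensional linear section of the real cube has at least $d$ coordinates
equal to $\pm1$. For complex varieties, the maximum principle gives a
substitute.

\begin{lemma}\label{maxprinciple}
Let $Z\subseteq\CC^n$ be an irreducible cone, and let $Q$ be a positive definite
Hermitian matrix. Then every maximizer of $\x^*Q\x$ on $Z\cap\DD^n$ has at least
$\dim Z$ coordinates of modulus one.
\end{lemma}
\pf Let $\x$ be a maximizer, let $S=\{i:|x_i|=1\}$, and suppose that
$|S|<\dim Z$. By (D1), the set $\{\y\in Z:y_i=x_i\text{ for }i\in S\}$ has a
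component of positive dimension through $\x$. So it contains an algebraic curve
through $\x$. A local parametrization of a branch of this curve is a nonconstant
holomorphic map $\phi(\zeta)=\x+\sum_{j\ge1}\zeta^j\z_j$, defined near
$\zeta=0$. The coordinates of $\phi$ in $S$ are constant, and the others have
modulus less than one at $\zeta=0$. Hence $\phi(\zeta)\in Z\cap\DD^n$ for
$|\zeta|\le\epsilon$, if $\epsilon>0$ is small. The mean of $\phi^*Q\phi$ over
the circle $|\zeta|=\epsilon$ is
\[
\x^*Q\x+\sum_{j\ge1}\epsilon^{2j}\z_j^*Q\z_j>\x^*Q\x .
\]
This contradicts the choice of $\x$. \qed

We need a point that has large norm and at which a given form is small. Ball and
Prodromou \cite{BP09} proved that a positive semidefinite form on a subspace of
$\RR^n$ is at least as large as its trace at some point of the subspace in
$[-1,1]^n$. The following theorem plays the same role for nonlinear sets. The
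idea of passing to an extremal form, with an induction on the dimension when it
degenerates, is taken from their work.

\begin{theorem}\label{cone}
Let $Z\subseteq\CC^n$ be a cone of dimension at least $d$, and let $H$ be a
positive semidefinite Hermitian matrix. Then there is $\x\in Z\cap\DD^n$ such
that
\[
\|\x\|^2-\x^*H\x\ \ge\ d-\tr H .
\]
\end{theorem}
\pf We use induction on $d$. For $d=0$, take $\x=\0$. Let $d\ge1$. After passing
to a component, we may assume that $Z$ is irreducible. Define
\[
F(H)=\tr H+\max_{\x\in Z\cap\DD^n}\x^*(I-H)\x .
\]
We have to show that $F(H)\ge d$ for all positive semidefinite $H$. The function
$F$ is continuous, and $F(H)\ge\tr H$ because $\0\in Z$. So $F$ attains its
minimum over the positive semidefinite matrices, say at $H_0$. It suffices to
prove that $F(H_0)\ge d$.

\emph{Case 1: $H_0$ has an eigenvalue $\lambda\ge1$.} Let $\uu$ be a unit
eigenvector for $\lambda$. The cone $Z'=\{\x\in Z:\uu^*\x=0\}$ has dimension at
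least $d-1$, and $H'=H_0-\lambda\uu\uu^*$ is positive semidefinite. By
induction, some $\x\in Z'\cap\DD^n$ satisfies $\tr H'+\x^*(I-H')\x\ge d-1$. We
have $\x^*H_0\x=\x^*H'\x$ and $\tr H_0=\tr H'+\lambda$. Therefore
$F(H_0)\ge d-1+\lambda\ge d$.

\emph{Case 2: $I-H_0$ is positive definite.} For $\epsilon>0$, let $\x_\epsilon$
attain the maximum in the definition of $F((1+\epsilon)H_0)$. Then
\begin{align*}
F(H_0)\le F((1+\epsilon)H_0)
&=\tr H_0+\x_\epsilon^*(I-H_0)\x_\epsilon
  +\epsilon\,(\tr H_0-\x_\epsilon^*H_0\x_\epsilon)\\
&\le F(H_0)+\epsilon\,(\tr H_0-\x_\epsilon^*H_0\x_\epsilon).
\end{align*}
Hence $\x_\epsilon^*H_0\x_\epsilon\le\tr H_0$. Let $\x\in Z\cap\DD^n$ be a limit
point of $\x_\epsilon$ as $\epsilon\to0$. Then $\x^*H_0\x\le\tr H_0$. Passing to
the limit in the first line shows that $\x$ maximizes the form $I-H_0$ on
$Z\cap\DD^n$. By Lemma \ref{maxprinciple}, $\|\x\|^2\ge d$. Therefore
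\[
F(H_0)=\|\x\|^2+(\tr H_0-\x^*H_0\x)\ge d .
\]
This completes the induction. \qed

The bound is best possible when $Z$ is a coordinate subspace of dimension $d$
and $H$ is diagonal, supported on $Z$, with entries in $[0,1]$. Note that it
does not depend on the degree of $Z$.

\section{An Eckart--Young Theorem for Geometric Rank}

We first turn Theorem \ref{cone} into a general method for bounding
approximation errors from below.

\begin{proposition}\label{method}
Let $\M_1,\dots,\M_R\in\CC^{n_2\times\cdots\times n_N}$ be orthonormal, and let
$g\ge0$ be an integer. Let $\Omega$ be a class of tensors with horizontal slices
in $\CC^{n_2\times\cdots\times n_N}$, closed under mode-1 products with complex
matrices having any number of rows. Suppose that for every $\Y\in\Omega$ with
$R$ horizontal slices there is a cone $Z\subseteq\CC^R$ such that
\begin{equation}\label{hyp}
\Bigl\|\sum_{i=1}^Rx_i\M_i-\Y(\x)\Bigr\|^2\ge\|\x\|^2-(g-\codim Z)
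\qquad\text{for all }\x\in Z\cap\DD^R.
\end{equation}
Let $\X=\sum_{i=1}^R\sigma_i\,\uu_i\otimes\M_i$, where the $\uu_i$ are
orthonormal and $\sigma_1\ge\cdots\ge\sigma_R\ge0$. Then every $\Y\in\Omega$ of
the same size as $\X$ satisfies $\|\X-\Y\|^2\ge\sum_{i>g}\sigma_i^2$.
\end{proposition}
\pf We first show that every $\Y\in\Omega$ with $R$ horizontal slices satisfies
\begin{equation}\label{flat}
\sum_{i=1}^R\|\M_i-\Y_i\|^2\ge R-g .
\end{equation}
Let $H$ be the Gram matrix of the tensors $\M_i-\Y_i$. Then $\x^*H\x$ is the
left side of (\ref{hyp}), and $\tr H$ is the left side of (\ref{flat}). For the
point $\x$ given by Theorem \ref{cone}, we get
\[
\dim Z-\tr H\le\|\x\|^2-\x^*H\x\le g-\codim Z .
\]
Since $\dim Z+\codim Z=R$, this proves (\ref{flat}).

Now consider general weights. We may assume that $g<R$. Multiplying $\X$ and
$\Y$ along mode 1 by $[\uu_1,\dots,\uu_R]^*$ does not increase their distance.
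So we may also assume that both have $R$ horizontal slices, with
$\X_i=\sigma_i\M_i$. Let $\Pi$ be the orthogonal projection onto the span of
$\Y_1,\dots,\Y_R$, and put $\delta_i=\|\M_i-\Pi\M_i\|^2\in[0,1]$. The tensor
with slices $\Pi\M_i$ is a mode-1 product of $\Y$, so it belongs to $\Omega$. By
(\ref{flat}), $\sum_i\delta_i\ge R-g$. Also,
$\|\sigma_i\M_i-\Y_i\|^2\ge\sigma_i^2\delta_i$. Hence
\[
\|\X-\Y\|^2-\sum_{i>g}\sigma_i^2
\ge\sum_{i\le g}\sigma_i^2\delta_i-\sum_{i=g+1}^R\sigma_i^2(1-\delta_i)
\ge\sigma_{g+1}^2\Bigl(\sum_{i=1}^R\delta_i-(R-g)\Bigr)\ge0 .
\]
The proposition is proved. \qed

\begin{theorem}\label{eygr}
Let $\X$ be an orthogonally decomposable tensor (\ref{odeco}) of order $N\ge2$,
and let $g\ge0$ be an integer. Then every complex tensor $\Y$ of the same size
with $\GR(\Y)\le g$ satisfies
\begin{equation}\label{ey}
\|\X-\Y\|^2\ge\sum_{i>g}\sigma_i^2 .
\end{equation}
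If $g\ge1$ and $\sigma_g>0$, then moreover
\begin{equation}\label{stable}
\|\X-\Y\|^2\ge\sum_{i>g}\sigma_i^2
+\Bigl(1-\frac{\sigma_{g+1}}{\sigma_g}\Bigr)\|\Y-\X_{\le g}\|^2 .
\end{equation}
\end{theorem}
\pf We prove (\ref{ey}) by induction on $N$. For $N=2$, it is the Eckart--Young
theorem. Let $N\ge3$. We apply Proposition \ref{method} with
$\M_i=\uu_i^{(2)}\otimes\cdots\otimes\uu_i^{(N)}$, and with $\Omega$ the class
of tensors of geometric rank at most $g$. This class is closed under mode-1
products by Lemma \ref{gr}(a).

Let $\Y\in\Omega$ have $R$ horizontal slices. Take the cone $Z$ of Lemma
\ref{gr}(b), and put $h=g-\codim Z$. Let $\x\in Z\cap\DD^R$. Then
$0\le\GR(\Y(\x))\le h$. The tensor $\sum_ix_i\M_i$ has order $N-1$ and is
orthogonally decomposable, with the numbers $|x_i|$ as weights. By induction,
its squared distance from $\Y(\x)$ is at least the sum of all but the $h$
largest of the numbers $|x_i|^2$. Since $|x_i|\le1$, this sum is at least
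$\|\x\|^2-h$. Thus (\ref{hyp}) holds, and (\ref{ey}) follows.

To prove (\ref{stable}), put $\T=\X-\X_{\le g}$ and $\E=\Y-\X_{\le g}$. If
$\sigma_{g+1}=0$, then (\ref{stable}) is an identity. Otherwise, let
$\tau=\sigma_g/\sigma_{g+1}$. The weights of $\X_{\le g}+\tau\T$ are still
nonincreasing. So (\ref{ey}) gives $\|\tau\T-\E\|^2\ge\tau^2\|\T\|^2$, that is,
$2\,{\rm Re}\langle\T,\E\rangle\le\|\E\|^2/\tau$. Therefore
\[
\|\X-\Y\|^2=\|\T-\E\|^2\ge\|\T\|^2+(1-1/\tau)\|\E\|^2 ,
\]
which is (\ref{stable}). \qed

Recall that the partition rank \cite{Na20} of a tensor is the least $g$ for
which it is a sum of $g$ products of two multilinear forms in complementary
nonempty sets of arguments. In each product, set the factor that does not
involve $\x_N$ to zero. These $g$ homogeneous equations define a cone inside
$V(\Y)$. So, as is well known, the geometric rank is at most the partition rank.
In particular, $\GR(\X_{\le g})\le g$, and (\ref{ey}) is sharp.

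\begin{corollary}\label{cortrace}
For an orthogonally decomposable tensor $\X$, the truncation $\X_{\le g}$ is a
nearest tensor of geometric rank at most $g$, and a nearest tensor of partition
rank at most $g$. Every nonzero $\Y\in\CC^{n\times\cdots\times n}$ of order
$N\ge2$ satisfies (\ref{trace}).
\end{corollary}
\pf The first statement follows from (\ref{ey}) and the remarks above. For the
second, let $\tau=\sum_i|y_{i\cdots i}|$. Choose numbers $\omega_i$ of modulus
one with $\bar\omega_iy_{i\cdots i}=|y_{i\cdots i}|$, and let
$\X=\sum_i\omega_i\ee_i^{\otimes N}$, where the $\ee_i$ are the coordinate
vectors. With $s=\tau/\|\Y\|^2$, inequality (\ref{ey}) gives
$n-\GR(\Y)\le\|\X-s\Y\|^2=n-\tau^2/\|\Y\|^2$. \qed

\section{Approximation Errors of the Triple Decomposition}

\subsection{Orthogonal and Linearly Independent CP Factors}

We can now prove the result announced in the introduction.

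\begin{theorem}\label{eytri}
Let $\X$ be a real orthogonally decomposable third order tensor with weights
$\sigma_1\ge\cdots\ge\sigma_R$. Then, for every $r\ge1$,
\[
\etri(\X,r)^2=\ecp(\X,g(r))^2=\sum_{i>g(r)}\sigma_i^2 .
\]
\end{theorem}
\pf Lemma \ref{gr}(c) and Theorem \ref{eygr} give
$\etri(\X,r)\ge\|\X-\X_{\le g(r)}\|$. Proposition \ref{strassen} gives
$\etri(\X,r)\le\ecp(\X,g(r))\le\|\X-\X_{\le g(r)}\|$. \qed

\begin{example}\label{ex}
{\rm For $R\ge g(r)$, the infimum of the relative error for $\I_R$ is
$\sqrt{1-g(r)/R}$. So a relative error below $\eta\in(0,1)$ can be achieved if
and only if $g(r)>(1-\eta^2)R$. For fixed $\eta$, the least such $r$ is
$\sqrt{4(1-\eta^2)R/3}+O(1)$. In the smallest case of interest, $\I_4$ has
distance exactly $1$ from the tensors of triple rank at most two, although these
include tensors of Tucker rank $(4,4,4)$ \cite[Example 3.5]{QCBZ21}.}
\end{example}

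This example has a meaning in quantum information. Up to normalization, $\I_R$
is the GHZ state with $R$ levels. The nonzero complex triple products of size
$r$ are the states that three parties can obtain, by local operations and
postselection, from maximally entangled pairs with $r$ levels shared between
each two of them; see \cite{CLVW20}. By (\ref{trace}), Lemma \ref{gr}(c) and
Proposition \ref{strassen}, the supremum of the fidelity
$|\langle\I_R,\Y\rangle|^2/(R\|\Y\|^2)$ over these states is exactly
$\min\{1,g(r)/R\}$.

If the CP factors are linearly independent but not orthogonal, then
(\ref{upper}) remains sharp up to their condition numbers.

\begin{corollary}\label{cond}
Let $\X=\sum_{i=1}^R\sigma_i\,\uu_i\otimes\vv_i\otimes\ww_i$, where
$\sigma_1\ge\cdots\ge\sigma_R\ge0$ and the real factor matrices $U,V,W$ have
full column rank. Let $\kappa$ be the product of their spectral condition
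numbers. Then, for every $r\ge1$,
\[
\kappa^{-1}\,\ecp(\X,g(r))\le\etri(\X,r)\le\ecp(\X,g(r)).
\]
\end{corollary}
\pf Let $\theta^2=\sum_{i>g(r)}\sigma_i^2$ with $\theta\ge0$. Mode products with
the pseudoinverses $U^+,V^+,W^+$ send $\X$ to the diagonal tensor with entries
$\sigma_i$, and do not increase the triple rank. By Theorem \ref{eytri},
$\theta\le\|U^+\|_2\|V^+\|_2\|W^+\|_2\,\etri(\X,r)$. Keeping the first $g(r)$
terms of $\X$ gives $\ecp(\X,g(r))\le\|U\|_2\|V\|_2\|W\|_2\,\theta$. These two
bounds prove the first inequality. The second is (\ref{upper}). \qed

\subsection{Orthogonal Block Terms}

The method also gives exact errors in cases that are not governed by the
geometric rank. We consider sums of block terms \cite{DL08}, each of which is a
vector times a matrix with $L$ equal nonzero singular values.

\begin{theorem}\label{block}
Let $V_i\in\RR^{n_2\times L}$ and $W_i\in\RR^{n_3\times L}$ be such that
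$[V_1,\dots,V_R]$ and $[W_1,\dots,W_R]$ have orthonormal columns. Let
$\uu_1,\dots,\uu_R\in\RR^{n_1}$ be orthonormal, and let
\[
\X=\sum_{i=1}^R\frac{\sigma_i}{\sqrt L}\,\uu_i\otimes(V_iW_i^T),\qquad
\sigma_1\ge\cdots\ge\sigma_R\ge0 .
\]
If $L$ divides $r$, then $\etri(\X,r)^2=\sum_{i>g(r,L)}\sigma_i^2$.
\end{theorem}
\pf The upper bound follows from Proposition \ref{strassen}, applied to the sum
of the first $g(r,L)$ terms. For the lower bound, we apply Proposition
\ref{method} with $\M_i=V_iW_i^T/\sqrt L$, with $g=g(r,L)$, and with $\Omega$
the class of complex triple products of size $r$.

Let $m=r/L$ and $s=\lfloor m/2\rfloor$, so that $g=s^2+m(r-s)$. For
$\Y=\A\B\C$ with $R$ horizontal slices, let
$Z=\{\x\in\CC^R:\rank A(\x)\le r-s\}$. By (\ref{preimage}), $\codim Z\le s^2$.
Let $\x\in Z\cap\DD^R$. By (\ref{slicerank}), $\rank\Y(\x)\le Lm(r-s)$. The
matrix $\sum_ix_i\M_i$ has squared norm $\|\x\|^2$, and its squared singular
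values are at most $1/L$. By the Eckart--Young theorem for matrices,
\[
\Bigl\|\sum_ix_i\M_i-\Y(\x)\Bigr\|^2\ge\|\x\|^2-m(r-s)
\ge\|\x\|^2-(g-\codim Z).
\]
This is (\ref{hyp}). \qed

For these tensors, the unfoldings allow $r^2/L$ blocks to be kept. When $r/L$ is
even, the true number is smaller by the factor $1-1/(4L)$.

\section{Nonexistence of Best Approximations and the MALS Method}

Sets of triple products need not be closed \cite{LQY12}. In this section, we
show that this affects the approximation problem of Theorem \ref{eytri}. We need
to know that the limit in Strassen's construction cannot be avoided. For $r=2$
and $r=3$, this follows from the subrank bound quoted in
\cite[Section 1.4]{KMZ23}. We give a proof for all $r\ge2$.

We use a theorem of Flanders \cite{Fl62}. It states that, for $\rho<r$, a linear
space of complex $r\times r$ matrices of rank at most $\rho$ has dimension at
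most $r\rho$. If equality holds, then the space or its transpose consists of all
matrices with columns in a fixed $\rho$-dimensional subspace.

\begin{lemma}\label{notexact}
If $r\ge2$, then $\I_{g(r)}$ is not a triple product of size $r$, even with
complex factors.
\end{lemma}
\pf Let $g=g(r)$, and suppose that
$\tr(A(\x)B(\y)C(\z))=\sum_{i=1}^gx_iy_iz_i$. Then the linear maps $A,B,C$ are
injective. By (\ref{slicerank}), every $\x$ has at most $r\cdot\rank A(\x)$
nonzero coordinates.

Let $\rho=\lfloor r/2\rfloor\ge1$. By (\ref{preimage}) and (\ref{count}), the
cone $\{\x:\rank A(\x)\le\rho\}$ has dimension at least $r\rho$. It lies in the
union of the coordinate subspaces of dimension $r\rho$, so it contains one of
them. The image of that subspace under $A$ attains equality in Flanders'
theorem. Since $\tr(ABC)=\tr(A^TC^TB^T)$, we may transpose all matrices and
exchange $B$ and $C$. Hence we may assume that the range of $A$ contains the
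space $\{\uu\ww^T:\ww\in\CC^r\}$ for some $\uu\ne\0$.

The preimage of this space has dimension $r$, and its vectors have at most $r$
nonzero coordinates. So it is spanned by the $\ee_j$ with $j\in J$, for some set
$J$ of size $r$. Write $A(\ee_j)=\uu\ww_j^T$ for $j\in J$. The $\ww_j$ form a
basis of $\CC^r$. For $j\in J$ and $l,t\in[g]$, we have
\[
\ww_j^TB(\ee_l)C(\ee_t)\uu=
\begin{cases}1,&\text{if } j=l=t,\\0,&\text{otherwise.}\end{cases}
\]
Taking $l=j$ shows that the vectors $C(\ee_t)\uu$ with $t\in J$ are linearly
independent, so they also form a basis. Since $g>r$, there is an index
$l\notin J$. For this index, the same identity gives $B(\ee_l)=0$. This
contradicts the injectivity of $B$. \qed

The modified alternating least squares (MALS) method
\cite[Algorithm 1]{QCBZ21} minimizes $f(\xi)=\|\X-\A\B\C\|^2$ over real factors
$\xi=(\A,\B,\C)$ of size $r$. It has parameters $\lambda>0$ and
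$\gamma\in[1,2)$. It computes the minimizer $\widetilde\A$ of
$f(\cdot,\B^k,\C^k)+\lambda\|\cdot-\A^k\|^2$, and sets
$\A^{k+1}=\A^k+\gamma(\widetilde\A-\A^k)$. Then it updates $\B$ and $\C$ in
turn in the same way. Its convergence analysis in \cite{QCBZ21} concerns bounded
iterates.

\begin{theorem}\label{mals}
Let $r\ge2$ and $g=g(r)$. Let $\X$ be a real orthogonally decomposable third
order tensor with $\sigma_g>\sigma_{g+1}$, and put $f_*=\sum_{i>g}\sigma_i^2$.
\begin{itemize}
\item[(a)] The infimum $f_*$ of $f$ is not attained. If $f(\xi^k)\to f_*$ for
some sequence $\xi^k=(\A^k,\B^k,\C^k)$, then $\A^k\B^k\C^k\to\X_{\le g}$ and
$\|\xi^k\|\to\infty$.
\item[(b)] There is $\beta>0$, depending only on $r$, with the following
property. For every sequence $\xi^k$ generated by MALS, from any initial point,
there is $c>0$ such that $f(\xi^k)-f_*\ge c\,k^{-\beta}$ for all $k\ge1$.
\end{itemize}
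\end{theorem}
\pf For $t\ge0$, let $\psi(t)$ be the minimum of $\|\I_g-\A'\B'\C'\|^2$ over
real factors of size $r$ with $\|(\A',\B',\C')\|\le t$. This function depends
only on $r$. It is nonincreasing and semialgebraic, and it is positive by Lemma
\ref{notexact}. A semialgebraic function of one variable is bounded by a power
of $t$ for large $t$ \cite[Proposition 2.6.1]{BCR98}. Applying this to $1/\psi$,
we obtain $c_0,\beta>0$ with
\begin{equation}\label{psi}
\psi(t)\ge c_0(1+t)^{-2\beta}\qquad\text{for all }t\ge0 .
\end{equation}

Let the columns of $U,V,W$ be the first $g$ vectors of the three orthonormal
families of $\X$, and let $\Sigma={\rm diag}(\sigma_1,\dots,\sigma_g)$. Mode
products with $\Sigma^{-1}U^T$, $V^T$ and $W^T$ send $\X_{\le g}$ to $\I_g$.
They enlarge distances by a factor of at most $1/\sigma_g$, and the norm of
$\xi$ by a factor of at most $c_1=\max\{1,1/\sigma_g\}$. Together with
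(\ref{stable}) and Lemma \ref{gr}(c), this gives
\begin{equation}\label{gap}
f(\xi)-f_*\ge\Bigl(1-\frac{\sigma_{g+1}}{\sigma_g}\Bigr)\|\A\B\C-\X_{\le g}\|^2
\ge\sigma_g(\sigma_g-\sigma_{g+1})\,\psi(c_1\|\xi\|).
\end{equation}
Part (a) follows from (\ref{gap}) and Theorem \ref{eytri}.

For (b), we repeat the descent computation of \cite[Lemma 6.3]{QCBZ21}. When
$\B$ and $\C$ are fixed, $f=\|X-AG\|^2$, where $X$ and $A$ are the mode-1
unfoldings of $\X$ and $\A$, and $G$ is a fixed matrix. The difference
$D=\widetilde A-A$ satisfies the normal equation
$(X-AG)G^T=D(GG^T+\lambda I)$. So the step $\gamma D$ lowers $f$ by
\[
2\gamma\lambda\|D\|^2+(2\gamma-\gamma^2)\|DG\|^2
\ge\frac{2\lambda}{\gamma}\|\gamma D\|^2 .
\]
The same holds for the other two factors. Hence
$\sum_k\|\xi^{k+1}-\xi^k\|^2\le\gamma f(\xi^0)/(2\lambda)$. By the
Cauchy--Schwarz inequality,
$\|\xi^k\|\le\|\xi^0\|+\sqrt{k\gamma f(\xi^0)/(2\lambda)}$. Now (b) follows from
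(\ref{psi}) and (\ref{gap}). \qed

Thus, on these tensors, a run of MALS with bounded factors ends with an error
strictly above the infimum. No run approaches the infimum at a linear rate.

\section{Concluding Remarks}

We have shown that, for approximating orthogonally decomposable tensors, triple
rank $r$ is worth exactly $\lceil3r^2/4\rceil$ CP terms at every level of
accuracy. The proof uses only the geometric rank of a triple product. Hence any
upper bound on the geometric rank of a tensor format gives an explicit lower
bound on its errors for such tensors. For example, the geometric ranks of
iterated matrix multiplication computed in \cite{CGZ26} can be inserted in
Theorem \ref{eygr} to treat longer tensor rings.

Two questions remain. Corollary \ref{cond} requires linearly independent
factors, so it says nothing when the CP rank exceeds one of the dimensions. It
would be interesting to know whether the factor $3/4$ persists for random
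factors in that range. Also, our proof gives no value for the exponent $\beta$
in Theorem \ref{mals}. The powers of $\epsilon$ in Proposition \ref{strassen}
grow like $r^2$, which suggests that $\beta$ can be taken to tend to zero as $r$
grows. We have not proved this.

\end{document}
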